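# A Characterization of Convergent Mutation Operators for a Constrained Evolutionary Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which mutation operators allow a simple evolutionary algorithm (EA) to solve constrained problems. The EA samples mirrored pairs of points, compares each pair by Deb's feasibility rules, and moves to the mean of the winners, using a prescribed schedule of decreasing step lengths. We consider all symmetric mutation distributions with finite, nonsingular covariance in dimension at least two. The EA converges with probability one on every convex program with an interior feasible point and a nonempty bounded solution set *if and only if* the distribution is elliptical. For every other distribution there are four smooth convex constraints, with a strictly feasible point, on which the violation stays bounded away from zero with probability close to one. Thus a dense set of search directions does not suffice. Among operators in this class that mutate coordinates independently, only the Gaussian is convergent. On continuously differentiable nonconvex problems, elliptical mutation almost surely gives a stationary limit point when the iterates are bounded.

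**Keywords**

Constrained optimization, mutation operators, convergence theory, feasibility rules, elliptical distributions

## 1 Introduction

Real-coded evolutionary algorithms (EAs) use many mutation operators, including Gaussian steps, uniform steps, single-coordinate steps and finite patterns. On smooth unconstrained problems, convergence proofs typically need only that the steps positively span the search space. Much less is understood about the choice of operator for the problem

$$\min_{x\in\mathbf R^n} f(x)\quad\text{s.t.}\quad C_i(x)\le 0,\quad i=1,\dots,m,$$

in which any bounds are counted among the constraints.

Clevenger, Ferguson and Hart (2005) analyzed a filter-based EA for this problem that draws mutations from a finite pattern. Their examples show that the pattern decides whether a constrained stationary point is found. In their Example II, no iterate is ever feasible, whatever the objective. They expected that a sufficiently rich set of directions would make the search robust in practice, and they called for closer study of how EAs behave near constraints. This raises a basic question: which property of a mutation operator makes a constrained EA converge?

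We answer this question for an EA that polls pairs of opposite offsets and discards the parent. Among symmetric operators with finite, nonsingular covariance, and with prescribed decreasing step lengths, the property is *elliptical symmetry*. This symmetry gives convergence on convex programs with an interior feasible point and a nonempty bounded solution set, with no smoothness, penalty parameter or projection. Any departure from it, however small, creates a bias that some smooth convex constraints turn into a permanent barrier. To our knowledge, this is the first necessary and sufficient condition on a mutation distribution for the convergence of a constrained EA.

Section 2 defines the algorithm, states the main theorem and discusses related methods. Section 3 proves sufficiency, together with a runtime bound and a result for nonconvex problems. Section 4 proves necessity. Section 5 applies these results to common operators.

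## 2 Algorithmic Formulation

Write $s_+=\max[0,s]$, and let $|\cdot|$ be the Euclidean norm. The constraint violation $V$ is one of

$$\Phi(x)=\sum_i C_i(x)_+,\qquad h(x)=\sum_i \big(C_i(x)_+\big)^2 .$$

Deb (2000) uses $\Phi$, and Clevenger et al. (2005) use $h$. Points are compared by Deb's rules.

**Definition 1.** *A point $x$ is* better *than $y$, written $x\prec y$, if $V(x)<V(y)$, or if both are feasible and $f(x)<f(y)$. We write $x\preceq y$ if $y\prec x$ is false.*

The relation $\preceq$ is total and transitive.

**Definition 2.** *A centered random vector $d$ with nonsingular covariance $\Sigma$ is* elliptical *if the distribution of $\Sigma^{-1/2}d$ is invariant under orthogonal transformations.*

**Definition 3.** *A* regular convex program *has real-valued convex functions $f,C_1,\dots,C_m$, a feasible region with nonempty interior, and a nonempty bounded solution set $X^*$.*

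### 2.1 A Mirrored EA

Figure 1 describes Algorithm B. Ties may be broken by any rule that does not use future samples. For $P=1$ this is a mirrored $(1,2)$-evolution strategy.

> Given $x_0$, a mutation distribution $\nu$, step lengths $\Delta_t$ and a number of pairs $P$
>
> For $t=0,1,\dots$
>
> 1. Draw $d_{t,1},\dots,d_{t,P}$ independently from $\nu$.
> 2. For each $j$, choose $e_{t,j}\in\{\pm d_{t,j}\}$ with $x_t+\Delta_te_{t,j}\preceq x_t-\Delta_te_{t,j}$.
> 3. Set $x_{t+1}=x_t+\Delta_t\bar e_t$, where $\bar e_t=\frac1P\sum_je_{t,j}$.

Figure 1: Algorithm B. The points $x_t+\Delta_te_{t,j}$ are the *winners* of generation $t$.

**Assumption 1.**

- *$n\ge2$ and $P\ge1$.*
- *$\nu$ is symmetric about the origin and has a finite, nonsingular covariance $\Sigma$.*
- *The step lengths are deterministic, positive and nonincreasing, with $\sum\Delta_t=\infty$ and $\sum\Delta_t^q<\infty$ for some $q\in(1,2)$.*

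For example, $\Delta_t=(t+1)^{-\alpha}$ is allowed when $1/2<\alpha\le1$. Symmetry is no restriction, since the algorithm only uses the pair $\pm d$. The distribution may be discrete, continuous or mixed. The following theorem is our main result.

**Theorem 1.** *Let Assumption 1 hold and let $V=\Phi$. The following are equivalent.*

*(a) $\nu$ is elliptical.*

*(b) For every regular convex program and every $x_0$, $\operatorname{dist}(x_t,X^*)\to0$ with probability one.*

*(c) For every regular convex program with infinitely differentiable data and every $x_0$, $\liminf_t\Phi(x_t)=0$ with probability one.*

### 2.2 Numerical Example

To see how selection can move a population uphill, consider

$$\min\ -\xi_1-3\xi_2\quad\text{s.t.}\quad \xi_1+2\xi_2\le0,\quad \xi_1\ge0,$$

whose solution is the origin. Take $P=1$, $\Delta_t=1$, and $\nu$ uniform on the four coordinate directions. Start at $(2N,-N)$ for a large integer $N$.

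Away from the bound $\xi_1\ge0$, the chosen coordinate increases if that is feasible, and otherwise it decreases. The slack $-\xi_1-2\xi_2$ is then a Markov chain with equally likely transitions

$$0\to1,2;\qquad 1\to0,3;\qquad 2\to1,0;\qquad 3\to2,1.$$

Its stationary distribution is $(5,6,4,3)/18$, which gives a mean step of $(2/9,-1/9)$. Every comparison is made correctly, yet the objective *increases* by $1/9$ per generation on average.

### 2.3 Related Constrained EAs

The EA of Clevenger et al. (2005) builds on the filter pattern search of Audet and Dennis (2004). Audet and Dennis (2006) later obtained constrained stationarity from asymptotically dense directions. Diouane, Gratton and Vicente (2015) did so for evolution strategies modified by a sufficient decrease test. These methods keep their incumbent when a step fails. Theorem 1 shows that density is not enough for Algorithm B, which always moves.

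Mirrored sampling with pairwise selection was studied by Auger, Brockhoff and Hansen (2011). Chotard, Auger and Hansen (2015) analyze a non-elitist strategy with one linear constraint, and Chotard and Holeňa (2014) extend that model to non-Gaussian steps. Saha, Koren and Mansour (2021) use mirrored comparisons to minimize smooth convex functions. Scheinberg and Xiong (2026) obtain comparison bounds that are nearly linear in $n$ by estimating normals, assuming regular level sets and a projection onto the feasible region. The closest negative results that we know are those of Karimireddy et al. (2019), who show that sign-based subgradient steps can fail on convex functions.

Our proofs borrow three ideas. Measuring progress by the distance to a ball of good points comes from subgradient methods (Polyak, 1967). Lemma 3 adapts the characterization of elliptical distributions by linear regression (Hardin, 1982; Eaton, 1986). The appendix uses the occupation-measure method of stochastic approximation (Kushner and Yin, 2003).

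## 3 Elliptical Mutation Sequences

In this section $\nu$ is elliptical, and $V$ may be either $\Phi$ or $h$. Algorithm B commutes with invertible linear changes of variables, so we may assume that $\nu$ is orthogonally invariant. Let $B(c,r)$ denote a closed ball.

**Definition 4.** *A ball $B$* attracts *a point $y$ if $(1-s)y+sy'\prec y$ for all $y'\in B$ and $0<s\le1$.*

A ball attracts none of its own points. If $f$ and the $C_i$ are convex, then every ball inside a target set

$$L=\{x: x\text{ is feasible and }f(x)\le f_0\}$$

attracts every point outside $L$. This follows from the convexity of $V$ for infeasible points, and from that of $f$ and the feasible region for feasible points.

The following lemma shows that selection drifts toward an attracting ball, however many constraints are nearby. It uses Lévy's isoperimetric inequality: among subsets of a sphere with a given measure, a cap has the geodesic $\epsilon$-neighborhood of least measure (Ledoux, 2001).

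**Lemma 1.** *Let $|x-c|\ge r$ and $0<\rho\le r/2$. Let $\theta$ be uniform on the unit sphere, and let $x+\rho e$ be the winner of $x\pm\rho\theta$. Put $\tilde e=e$ if $B(c,r)$ attracts the winner. Otherwise choose $\tilde e\in\{\pm\theta\}$ with $\tilde e\cdot(c-x)\ge0$. Then*

$$E[\tilde e\cdot(c-x)]\ge \frac{r}{6\sqrt n}.$$

*Proof.* Let $D=|c-x|$, $u=(c-x)/D$ and $\beta=r/(2D)\le1/2$. Take $u$ as the first coordinate axis, and condition on $|\theta_1|=t\in(0,1)$. The pair $\pm\theta$ is $\pm(\omega-tu)$, where $\omega$ is uniform on the sphere of radius $\sqrt{1-t^2}$ in $u^\perp$.

Let $A$ be the set of $\omega$ for which $x+\rho(\omega-tu)$ is attracted and is no worse than its mirror image. Then $\tilde e\cdot u=t$ unless $\omega\in A$. We claim that

$$|\omega+\omega'|>2\beta t\qquad\text{for all }\omega,\omega'\in A. \tag{1}$$

Suppose not, and put $g=\omega-tu$ and $g'=\omega'-tu$. Then $-(g+g')=(2t/D)(c-x+b)$ for some $b$ with $|b|\le r/2$. With $s=2t\rho/D\in(0,1]$, we have

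$$x-\rho g'=(1-s)(x+\rho g)+s(c+\rho g+b).$$

Since $c+\rho g+b\in B(c,r)$, attraction gives $x-\rho g'\prec x+\rho g$. The same holds with $g$ and $g'$ exchanged. Hence

$$x-\rho g'\prec x+\rho g\preceq x-\rho g\prec x+\rho g'\preceq x-\rho g',$$

which is impossible. This proves (1).

Suppose that $n\ge3$. By (1), the open geodesic $\beta t$-neighborhood of $A$ is disjoint from its negative, so it has measure at most $1/2$. If $A$ has positive measure, Lévy's inequality shows that a cap of the same measure lies at geodesic distance at least $\beta t$ from its equator. Its points therefore have height at least $2\beta t/\pi$. Thus

$$1-2\Pr(\omega\in A)\ \ge\ \Pr\big(|\theta_2|<\beta t/2\ \big|\ |\theta_1|=t\big).$$

This also holds for $n=2$. In that case (1) shows that $A$ contains at most one of the two possible points, and neither of them if $|\theta_2|\le\beta t$.

The polar angle of $(\theta_1,\theta_2)$ is uniform and independent of its length. Consequently,

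$$E[\tilde e\cdot u]\ge E\big[|\theta_1|;\ |\theta_2|<\beta|\theta_1|/2\big]=\frac{\beta}{\sqrt{4+\beta^2}}\,E|\theta_1|\ge\frac{\beta}{3\sqrt n},$$

where we used $E|\theta_1|\ge\sqrt{2/(\pi n)}$. Multiplying by $D$ completes the proof. □

Lemma 1 gives a runtime bound in which the number of constraints does not appear.

**Theorem 2.** *Let $n\ge2$, let $f$ and the $C_i$ be convex, and suppose that the target set $L$ contains $B(c,r)$, with $|x_0-c|\le R$. Run Algorithm B with $P=1$, with $\nu$ uniform on the unit sphere, and with constant step length $\Delta\le r/(6\sqrt n)$. The first time $T$ at which $x_T\in L$ satisfies*

$$E[T]\le \frac{6\sqrt n\,R^2}{r\Delta}.$$

*For the largest allowed step length, this bound is $36nR^2/r^2$.*

*Proof.* Let $U_t=|x_t-c|^2$ for $t<T$, and let $U_t=0$ afterwards. For $t<T$, either the winner is in $L$ or it is attracted. In both cases $U_{t+1}\le|x_t+\Delta\tilde e-c|^2$. By Lemma 1, the conditional expectation of $U_{t+1}$ is at most

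$$U_t-\frac{\Delta r}{3\sqrt n}+\Delta^2\le U_t-\frac{\Delta r}{6\sqrt n}.$$

Taking expectations and summing over $t$ gives the result. □

We now return to Assumption 1. Since $\sum\Delta_t^2<\infty$, we have $\sum_{t,j}\Delta_t^2|d_{t,j}|^2<\infty$ with probability one. In particular, the distances from $x_t$ to its winners and to $x_{t+1}$ tend to zero. We say that a ball attracts *generation* $t$ if it attracts $x_t$ and all of its winners.

**Lemma 2.** *With probability one, the following hold for every ball $B(c,r)$ with rational center and radius. Let $U(x)=\sqrt{1+|x-c|^2}$.*

*(a) If generations $i,\dots,j-1$ are attracted, then $U(x_j)\le U(x_i)+o(1)$ as $i\to\infty$, uniformly in $j$.*

*(b) Infinitely many generations are not attracted.*

*Proof.* It suffices to treat one ball. The gradient and Hessian of $U$ have norm at most one, so

$$U(x_{k+1})\le U(x_k)-\Delta_k\frac{\bar e_k\cdot(c-x_k)}{U(x_k)}+\tfrac12\Delta_k^2|\bar e_k|^2 .$$

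Define $X_k$ from the fraction in this inequality by changing the sign of each offset as in Lemma 1, and replacing an offset by zero if $\Delta_k|d_{k,j}|>r/2$. Set $X_k=0$ if $|x_k-c|<r$.

Apply Lemma 1 conditionally on the lengths of the offsets. It gives a constant $\gamma>0$ such that, for large $k$ with $|x_k-c|\ge r$, the mean of $X_k$ given the past is at least $\gamma/U(x_k)$. The $X_k$ have bounded second moments, so the martingale $\sum\Delta_k(X_k-E[X_k\mid\text{past}])$ converges.

In all sufficiently late attracted generations, $X_k$ equals the original fraction. Over a stretch of such generations,

$$U(x_j)\le U(x_i)-\gamma\sum_{k=i}^{j-1}\frac{\Delta_k}{U(x_k)}+o(1).$$

This proves (a). On an infinite stretch, $U(x_k)$ would be bounded and the sum would diverge. This proves (b). □

**Theorem 3.** *Let Assumption 1 hold and let $\nu$ be elliptical. On every regular convex program, $\operatorname{dist}(x_t,X^*)\to0$ with probability one.*

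*Proof.* Let $L$ be a target set with $f_0$ larger than the optimal value. It is compact and convex, and it has nonempty interior. Given $\delta>0$, choose finitely many rational balls inside $L$ such that every point of $L$ is within $\delta$ of one of their centers.

Call a generation *good* if its iterate or one of its winners lies in $L$. Every other generation is attracted by all of the chosen balls. By Lemma 2(b), there are infinitely many good generations.

For large $j$, let $i-1$ be the last good generation before $j$. Then $x_i$ is within $\delta+o(1)$ of some center, and by Lemma 2(a) so is $x_j$. Since $\delta$ is arbitrary, $\operatorname{dist}(x_j,L)\to0$. The compact sets $L$ decrease to $X^*$ as $f_0$ decreases to the optimal value. □

The same argument works locally on nonconvex problems. Call a feasible point *stationary* if it is a Fritz John point, that is, if no direction has a negative derivative for $f$ and for all active constraints. Under the Mangasarian–Fromovitz constraint qualification, such a point is a KKT point. Call an infeasible point *stationary* if $V$ has no negative directional derivative there.

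**Theorem 4.** *Let Assumption 1 hold, let $\nu$ be elliptical, and let $f$ and the $C_i$ be continuously differentiable. With probability one, if $\{x_t\}$ is bounded, then it has a limit point that is best under $\preceq$ among its limit points, and every such point is stationary.*

*Proof.* The limit set is compact. Minimizing $V$ over it, and then $f$ if that minimum is zero, gives a best point. It remains to show that a nonstationary limit point $\hat x$ is not best.

There is $\gamma>0$ such that, for all small $\delta$, some rational ball $B\subset B(\hat x,\delta)$ has the following property. If $\hat x$ is feasible, then $f\le f(\hat x)-3\gamma\delta$ and all $C_i\le-3\gamma\delta$ on $B$. If $\hat x$ is infeasible, then $V\le V(\hat x)-3\gamma\delta$ on $B$.

For small $\delta$, all $y,y'\in B(\hat x,3\delta)$, and $0\le s\le1$, each $\varphi\in\{f,C_1,\dots,C_m,V\}$ satisfies

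$$\varphi((1-s)y+sy')\le(1-s)\varphi(y)+s\varphi(y')+s\gamma\delta. \tag{2}$$

For continuously differentiable functions, the mean value theorem gives this with an error $s\,o(\delta)$. Taking positive parts and summing gives it for $\Phi$.

Suppose that $\hat x$ is feasible. For $y'\in B$, (2) gives $C_i((1-s)y+sy')\le(1-s)C_i(y)$. Together with (2) for $f$, this shows that $B$ attracts every point of $B(\hat x,3\delta)$ except possibly feasible points with $f\le f(\hat x)-\gamma\delta$. If $\hat x$ is infeasible, (2) shows that the exceptions have $V\le V(\hat x)-\gamma\delta$. In both cases the exceptions lie in a compact set of points better than $\hat x$.

Take indices $i$ with $x_i\to\hat x$, and let $j\ge i$ be the first generation not attracted by $B$. By Lemma 2, $j$ is finite, and for large $i$ the point $x_j$ and its winners lie in $B(\hat x,3\delta)$. One of them is an exception. Hence there is a limit point better than $\hat x$. □

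## 4 Analysis of Non-Elliptical Mutation

In this section Assumption 1 holds, $V=\Phi$, and $\nu$ is not elliptical. We first find a valley whose cross-section biases the search along the valley floor. The bias occurs when a length scale of the cross-section is comparable to $\Delta_t$. We then let that scale shrink to zero along the valley, so that there is a barrier for every step length.

Fix two linearly independent points in the support of $\nu$. Let $H$ be the countable additive group generated by the vectors $d/P$, where $d$ is one of these two points or an atom of $\nu$.

**Lemma 3.** *There are linearly independent unit vectors $a,w$ and numbers $0<s_1<s_3$ with the following properties.*

*(a) The map $x\mapsto a\cdot x$ is injective on $H$. If $\Pr(a\cdot d=s)>0$, then $d$ is almost surely constant on this event.*

*(b) Let $\tilde d=\operatorname{sign}(a\cdot d)\,d$ and $M(s)=E[w\cdot\tilde d;\ |a\cdot d|>s]$. Then $M(0)=0$ and $\inf_{[s_1,s_3]}M>0$.*

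*Proof.* For independent copies $d,d'$, Fubini's theorem shows that $\Pr(a\cdot d=a\cdot d',\ d\ne d')=0$ for almost every $a\in\mathbf R^n$. Since $H$ is countable, (a) holds for almost every $a$.

Define the vector $m_a(s)=E[\tilde d;\ |a\cdot d|>s]$, and let $\phi(a)=E\cos(a\cdot d)$ be the characteristic function of $\nu$. By Fubini's theorem,

$$\Sigma a=\int_0^\infty m_a(s)\,ds,\qquad -\nabla\phi(a)=\int_0^\infty m_a(s)\cos s\,ds .$$

Suppose that, for every $a$ satisfying (a), all $m_a(s)$ are multiples of $m_a(0)$. Then $\nabla\phi(a)$ is a multiple of $\Sigma a$ for these $a$, and by continuity for all $a\ne0$. Thus $\phi$ is constant on the connected surfaces $a^T\Sigma a=\text{const}$. This makes $\nu$ elliptical, a contradiction.

We can therefore choose a unit vector $a$ satisfying (a), a number $s_1>0$, and a unit vector $w$ with $w\cdot m_a(0)=0<w\cdot m_a(s_1)$. Right continuity of $M$ gives $s_3$. Finally, $a\cdot m_a(0)=E|a\cdot d|>0$, so $w$ is not parallel to $a$. □

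By symmetry and (a), $a\cdot d=0$ implies $d=0$ almost surely. Fix an even integer $p$ with $2-2/p\ge q$. Then fix $s_2>s_1$ and $v\in(1,2)$ with $s_2v^p\le s_3$. The cross-section at scale $\lambda$ is

$$G_\lambda(z)=|z|+(z-s_2\lambda)_++(-z-s_1\lambda)_+ .$$

**Definition 5.** *A* steady state at scale $\lambda$ *consists of a real random variable $Z$, independent offsets $d_1,\dots,d_P\sim\nu$ that are independent of $Z$, and choices $e_j\in\{\pm d_j\}$, such that:*

- *$G_\lambda(Z+a\cdot e_j)\le G_\lambda(Z-a\cdot e_j)$ almost surely for each $j$, and*
- *$Z'=Z+a\cdot\bar e$ has the same distribution as $Z$.*

**Lemma 4.** *Every steady state at a scale $\lambda\in[1,v^p]$ has $E[w\cdot\bar e]>0$.*

*Proof.* Put $\epsilon=(s_2-s_1)\lambda/4$. For $\rho>0$, the function $z\mapsto G_\lambda(z+\rho)-G_\lambda(z-\rho)$ is nondecreasing. Solving on its linear pieces shows that its unique zero is

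$$\kappa(\rho)=\min\{(\rho-s_1\lambda)_+/3,\ \epsilon\}.$$

Thus $e_j=\tilde d_j$ if $Z<\kappa(|a\cdot d_j|)$, and $e_j=-\tilde d_j$ if $Z>\kappa(|a\cdot d_j|)$. It follows that

$$E[w\cdot\bar e\mid Z]=0\ \text{ if }Z\notin[0,\epsilon],\qquad E[w\cdot\bar e\mid Z]>0\ \text{ if }0<Z<\epsilon. \tag{3}$$

The first statement uses $M(0)=0$. For the second, put $s=s_1\lambda+3Z\in(s_1,s_3)$. Nonzero offsets tie only when $|a\cdot d_j|=s$. If that event has positive probability, then $\tilde d_j$ is constant on it by Lemma 3(a). The conditional mean therefore lies between $2M(s)$ and $2M(s-)$, which are both positive.

Let $\pi$ be the distribution of $Z$. It suffices to prove that $\pi(\{0,\epsilon\})=0$ and $\pi((0,\epsilon))>0$.

*The endpoints have no mass.* Suppose that $z_0\in\{0,\epsilon\}$ is an atom of $\pi$, and let $N$ be the countable set of all its atoms. The variable $Z'$ is one of the $2^P$ sums $Z+\frac1P\sum\pm a\cdot d_j$. By independence, each sum almost surely misses $N$ when $Z\notin N$, and also when $a\cdot d_1$ is not an atom of its distribution. Hence

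$$\pi(N)\le\pi(N)\Pr(a\cdot d_1\text{ is an atom of its distribution}).$$

Thus $a\cdot d_1$ is purely atomic, and by Lemma 3(a) so is $\nu$. In particular, $\bar e\in H$ almost surely.

Let $Q=\{z_0+a\cdot g:g\in H\}$, so that $Z\in Q$ exactly when $Z'\in Q$. By injectivity, $\omega(z_0+a\cdot g)=w\cdot g$ defines a function on $Q$. Let $z^*$ maximize $\omega$ among the atoms of $\pi$ in $Q\cap\{0,\epsilon\}$. Define $\chi=(\omega-\omega(z^*))_+$ on $Q$, and $\chi=0$ elsewhere.

The increment $\chi(Z')-\chi(Z)$ is bounded in absolute value by $|w\cdot\bar e|$. Its mean is zero, as is seen by truncating $\chi$, using that $Z'$ has distribution $\pi$, and applying dominated convergence. Its conditional mean given $Z$ is almost surely nonnegative. Away from $\{0,\epsilon\}$, this follows from (3) and Jensen's inequality. At an atom in $\{0,\epsilon\}$, it holds because $\chi$ vanishes there.

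At $z^*$ the conditional mean is strictly positive. If $z^*=0$, offsets with $|a\cdot d|>s_1\lambda$ force $e=\tilde d$. If $z^*=\epsilon$, offsets with $|a\cdot d|\le s_1\lambda$ force $e=-\tilde d$. In either case, the integral of $w\cdot e$ over these offsets is $M(s_1\lambda)>0$. So with positive probability all $P$ choices have $w\cdot e_j>0$, and then $\chi(Z')>0$. This contradicts the zero mean.

*The interval has positive mass.* Suppose that $\pi([0,\epsilon])=0$, and let $\bar\rho=\frac1P\sum|a\cdot d_j|$. Then $Z'=Z+\bar\rho$ for $Z<0$, and $Z'=Z-\bar\rho$ for $Z>\epsilon$. By the definition of $H$ and Lemma 3(a), the support of $\bar\rho$ contains positive numbers $\rho_1,\rho_2$ with irrational ratio.

The support of $\pi$ is therefore mapped into itself by the map that adds $\rho_1$ to $z\le0$ and subtracts $\rho_2$ from $z>0$. Every orbit enters $(-\rho_2,\rho_1]$. On that interval the map is an irrational rotation modulo $\rho_1+\rho_2$, so its orbits are dense. Hence the support of $\pi$ meets $(0,\epsilon)$, a contradiction. □

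We now construct the constraints. By rescaling $\nu$ at the outset, we may assume that $\Delta_0=1$. Fix an infinitely differentiable, convex, globally Lipschitz function $\psi\ge0$ with $\psi(s)=s^p$ on $[-2,2]$. For a large parameter $\Lambda$, put

$$\eta=\Lambda^{-1/2},\qquad y=a\cdot x,\qquad W=w\cdot x,\qquad \ell=\psi(W/\Lambda),$$

and define

$$C_1=\Lambda-2y+\eta W,\quad C_2=y,\quad C_3=2(y+s_2\ell),\quad C_4=y+(s_1+s_2)\ell. \tag{4}$$

These functions are smooth and convex. They are all negative when

$$(\Lambda+\eta W)/2<y<-(s_1+s_2)\ell.$$

Since $\ell\le\operatorname{Lip}(\psi)|W|/\Lambda$, such points exist when $\Lambda$ is large and $W$ is sufficiently negative. On the other hand,

$$\Phi\ge C_1+C_2+C_4\ge\Lambda+\eta W. \tag{5}$$

Let $z=y+s_2\ell$ measure the offset from the valley floor. Wherever $C_1>0$,

$$\Phi=\Lambda+\eta W+(s_1+2s_2)\ell+G_\ell(z). \tag{6}$$

Start from a point with $z_0=0$ and $W_0=v\Lambda$. Define

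$$b_t=\Lambda\Delta_t^{1/p},\qquad \tau=\inf\{t:W_t<b_t\}.$$

In the strip $b_t\le W\le vb_t$ we have $\ell/\Delta_t\in[1,v^p]$, which is the range covered by Lemma 4. The strip is $(v-1)\Lambda\Delta_t^{1/p-1}$ step lengths wide. The next lemma, proved in Appendix A, shows that crossing it would require a steady state without the positive bias.

**Lemma 5.** *Suppose that $\Pr(\tau<\infty)\ge\delta>0$ along a sequence $\Lambda\to\infty$, where the objective may vary with $\Lambda$. Then some steady state at a scale in $[1,v^p]$ has $E[w\cdot\bar e]\le0$.*

**Theorem 5.** *Let Assumption 1 hold, let $V=\Phi$, and suppose that $\nu$ is not elliptical. For every $\delta>0$ there are four infinitely differentiable convex constraints with a strictly feasible point, and a starting point, such that for every objective*

$$\Pr\big(\Phi(x_t)\ge1\text{ for all }t\big)\ge1-\delta .$$

*Proof.* By Lemmas 4 and 5, if $\Lambda$ is large enough then $\Pr(\tau<\infty)<\delta$ for every objective. When $\tau=\infty$, all $W_t$ are positive, and (5) gives $\Phi(x_t)\ge\Lambda\ge1$. □

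*Proof of Theorem 1.* Theorem 3 shows that (a) implies (b). Continuity of $\Phi$ and compactness of $X^*$ show that (b) implies (c). If (a) fails, then Theorem 5 with $f(x)=|x|^2$ shows that (c) fails. □

## 5 Convergence Examples

### 5.1 Example I

Suppose that $\nu$ satisfies Assumption 1 and has independent coordinates. Then $\Sigma$ is diagonal, so $\Sigma^{-1/2}d$ also has independent coordinates. By Maxwell's theorem, an orthogonally invariant vector with at least two independent coordinates is Gaussian (Feller, 1971, Section III.4). Hence Gaussian mutation is the only operator of this kind that has property (b) of Theorem 1.

Uniform mutation in a box fails, although it can generate every direction. So does an operator that takes a Gaussian step with probability $0.999$ and a coordinate step otherwise, because an elliptical distribution gives no mass to the nonzero points of a line.

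### 5.2 Example II

If $\nu$ is supported on finitely many lines through the origin, then failure already occurs on linear programs, for either violation measure and any prescribed step lengths. Choose a unit vector $a$ orthogonal to none of these lines, and a unit vector $w\perp a$. Let the feasible region be a cube with $a$ and $w$ among its axes, and consider

$$f_\pm(x)=-a\cdot x\pm\eta\,w\cdot x.$$

For small $\eta>0$, the two objectives order every mirrored pair in the same way. With the same tie-breaking, they give identical runs. Their solution sets are disjoint faces of the cube, so Algorithm B fails on one of them with probability at least $1/2$.

### 5.3 Example III

The third example of Clevenger et al. (2005) shows the benefit of aligning a pattern with the faces of a box. Spherical mutation gives a polynomial bound without that knowledge.

Let $f$ be convex, and let linear constraints define any rotation of $[-1,1]^n$. If $x^*$ is a solution and $0<\epsilon\le1$, then $B((1-\epsilon)x^*,\epsilon)$ is feasible. On this ball, $f-f(x^*)$ is at most $\epsilon$ times the range of $f$ over the cube. By Theorem 2 with $\Delta=\epsilon/(6\sqrt n)$, a run from the center reaches a feasible point of this accuracy in at most $36n^2/\epsilon^2$ generations on average.

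## 6 Discussion

Convergence theory for pattern search describes a mutation operator by the directions that it can generate. For Algorithm B, the probabilities and lengths of the offsets matter as well. Under elliptical symmetry, selection drifts toward every attracting ball. Without it, corrections across a suitable valley push the search along that valley, away from the feasible region.

Our results have several limits. They concern mirrored pairwise selection with a fixed distribution and prescribed step lengths. They do not settle the corresponding question for filter selection, for ranking of independent offspring, or for adaptive step lengths. Sufficiency holds for both $\Phi$ and $h$, but necessity uses the kinks of $\Phi$. For $h$ with smooth data, we have shown failure only for operators with finitely many directions. Finally, the constraints (4) depend on $\nu$ and on the schedule, and we give no bound on their conditioning. It would be useful to know how that conditioning must grow as $\nu$ approaches an elliptical distribution.

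## A Analysis of a Barrier Crossing

We prove Lemma 5. Throughout, $K$ denotes constants independent of $\Lambda$ and of the integer $A$ below, and $o(\cdot)$ refers to $\Lambda\to\infty$ with $A$ fixed. Write

$$Z_k=\frac{z_k}{\Delta_k},\qquad \lambda_k=\frac{\ell(x_k)}{\Delta_k},\qquad D_k=\sum_j|d_{k,j}|,\qquad \bar\rho_k=\frac1P\sum_j|a\cdot d_{k,j}|.$$

Let $\mathbf d_k$ and $\mathbf e_k$ be the tuples of offsets and choices in generation $k$. For a positive integer $A$, put $\vartheta_k=|Z_k|/\sqrt{Z_k^2+A^2}$.

**Step 1: choosing sample paths.** Consider the following countable family of sequences $Y_k$:

- $D_k\mathbf 1\{D_k>N\}$, for integers $N\ge0$;
- $\vartheta_k\bar\rho_k$ and $\min\{D_k,D_k^2/A\}$, for integers $A\ge1$;
- $\varphi(\lambda_k,Z_k,\mathbf d_k)$, for $\varphi$ in a countable uniformly dense set of continuous functions with compact support.

For each member, let $X_k=Y_k-E[Y_k\mid\text{past}]$. Its second moments are bounded uniformly in $k$ and $\Lambda$. Since $\sum\Delta_k^{2-2/p}<\infty$, the martingale $\sum\Delta_k^{1-1/p}X_k$ is bounded in $L^2$, uniformly in $\Lambda$. By Doob's inequality and summation by parts, outside an event of arbitrarily small probability there is a constant $K_Y$, independent of $\Lambda$, such that

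$$\Big|\sum_{k=i}^{j-1}\Delta_kX_k\Big|\le K_Y\Delta_i^{1/p}=o(b_i)\qquad\text{for all }i<j. \tag{7}$$

Also, $E\sum\Delta_k^2D_k^2<\infty$, so $\sup_k\Delta_kD_k\le K$ outside an event of arbitrarily small probability.

Make the sum of all these exceptional probabilities less than $\delta$. For each $\Lambda$ in the given sequence, fix one sample path on which $\tau<\infty$ and all the bounds hold. The rest of the proof concerns these paths.

**Step 2: the crossing is long.** Let $\sigma<\tau$ be the last index with $W_\sigma\ge vb_\sigma$, and put $S_i=\sum_{k=i}^{\tau-1}\Delta_k$. For $i\le\sigma$, the total variation of $W_k$ from $i$ to $\tau$ is at least $b_i-b_\sigma$, and it is also at least $(v-1)b_\sigma$. By (7), it is at most $KS_i+o(b_i)$. Hence, for large $\Lambda$,

$$b_i\le KS_i\quad\text{and}\quad\Delta_i\le b_i/\Lambda=o(S_i)\qquad(i\le\sigma). \tag{8}$$

Let $\mu_\Lambda$ be the probability measure that gives weight $\Delta_k/S_\sigma$ to $(\lambda_k,Z_k,\mathbf d_k,\mathbf e_k)$, for $\sigma\le k<\tau$.

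**Step 3: the search stays near the valley floor.** Regard $\Phi$ as a function of $(z,W)$. For large $\Lambda$, (4) shows that it is $2\eta$-Lipschitz in $W$. When $W>-\Lambda$, it increases in $|z|$ with slope at least one on each side of $z=0$. All trial points in generations $k<\tau$ have $W>-\Lambda$. Moreover, a step $\Delta_kd$ changes $z$ by $\Delta_k\,a\cdot d$, up to an error of at most $\eta\Delta_k|d|$.

If $|Z_k|>2D_k$, both points of each pair lie on the same side of $z=0$. The winner's value of $|z|$ can then exceed the loser's by at most $4\eta\Delta_kD_k$. So $Z_k\,a\cdot e_{k,j}>0$ is possible only if $|a\cdot d_{k,j}|\le3\eta D_k$. Including the case $|Z_k|\le2D_k$, we obtain

$$Z_k\,a\cdot e_{k,j}\le-|Z_k||a\cdot d_{k,j}|+6\eta|Z_k|D_k+4D_k^2 .$$

Let $\Gamma_k=\sqrt{z_k^2+A^2\Delta_k^2}$. As a function of $z_k$, this is 1-Lipschitz with second derivative at most $1/(A\Delta_k)$. It does not increase when $\Delta_k$ decreases. Since $|z_{k+1}-z_k|\le2\Delta_kD_k$, it follows that

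$$\Gamma_{k+1}-\Gamma_k\le\Delta_k\big(-\vartheta_k\bar\rho_k+7\eta D_k+6\min\{D_k,D_k^2/A\}\big).$$

Put $\gamma=E|a\cdot d|>0$. By (7), for fixed $A$ and large $\Lambda$,

$$\Gamma_j-\Gamma_i\le\sum_{k=i}^{j-1}\Delta_k(-\gamma\vartheta_k+K/A)+o(b_i)\qquad(i\le j\le\tau). \tag{9}$$

Take $A$ with $K/A\le\gamma/4$. Let $i\le\sigma$ be the last index with $|Z_i|\le A$, which exists because $Z_0=0$. Then $\Gamma_i\le2A\Delta_i$, and $\vartheta_k>1/2$ for $i<k\le\sigma$. From (8) and (9),

$$\Gamma_\sigma\le-\tfrac\gamma4(S_i-S_\sigma)+o(S_i),$$

so $\Gamma_\sigma=o(S_\sigma)$. Applying (9) from $\sigma$ to $\tau$, and using $\Gamma_\tau\ge0$, gives

$$\limsup_{\Lambda\to\infty}\mu_\Lambda(|Z|>A)\le\frac{2K}{\gamma A}. \tag{10}$$

**Step 4: passing to the limit.** We have $\lambda_k\in[1,v^p]$ for $\sigma<k<\tau$, and the weight of the index $\sigma$ tends to zero. By (7) and (8), the integral of $D\,\mathbf 1\{D>N\}$ under $\mu_\Lambda$ tends to its expectation under $\nu^P$. Together with (10), this shows that a subsequence of $\mu_\Lambda$ converges weakly to the distribution of some $(\lambda,Z,\mathbf d,\mathbf e)$, with $\lambda\in[1,v^p]$ and $e_j=\pm d_j$. It also shows that the means of $w\cdot\bar e$ converge. Thus

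$$E[w\cdot\bar e]=\lim\frac{W_\tau-W_\sigma}{S_\sigma}\le0. \tag{11}$$

We check the conditions of Definition 5. First, (7) for the functions $\varphi$ shows that $\mathbf d$ has distribution $\nu^P$ and is independent of $(\lambda,Z)$.

Second, suppose that $(\lambda_k,Z_k,\mathbf d_k)$ lies in a fixed compact set. For large $\Lambda$, $C_1$ is positive at all trial points of generation $k$. Equation (6) then gives

$$G_{\lambda_k}(Z_k+a\cdot e_{k,j})\le G_{\lambda_k}(Z_k-a\cdot e_{k,j})+K\eta D_k .$$

Since $\eta\to0$, the selection inequality holds almost surely in the limit.

Third, let $\varphi$ be continuous with compact support on $\mathbf R^2$. Summation by parts gives

$$\sum_{k=\sigma}^{\tau-1}\Delta_k\big(\varphi(\lambda_{k+1},Z_{k+1})-\varphi(\lambda_k,Z_k)\big)=O(\Delta_\sigma)=o(S_\sigma).$$

We also have

$$(\lambda_{k+1},Z_{k+1})=\frac{\Delta_k}{\Delta_{k+1}}\Big((\lambda_k,\ Z_k+a\cdot\bar e_k)+O(\eta D_k)\Big).$$

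For any $\epsilon>0$, the indices with $\Delta_{k+1}<(1-\epsilon)\Delta_k$ have total weight at most $\Delta_\sigma/(\epsilon S_\sigma)=o(1)$, because the differences $\Delta_k-\Delta_{k+1}$ telescope. By tightness and uniform continuity, $E\varphi(\lambda,Z+a\cdot\bar e)=E\varphi(\lambda,Z)$. Hence $(\lambda,Z+a\cdot\bar e)$ and $(\lambda,Z)$ have the same distribution.

Conditioning on $\lambda$ therefore gives a steady state for almost every value of $\lambda$. By (11), at least one of these has $E[w\cdot\bar e]\le0$. □
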